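# Fast Subgraph Training of Graph Neural Networks via Soft Message Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph sampling trains a graph neural network on a small batch of nodes without evaluating the rest of the graph. Topological compensation (TOP; Shi et al., 2025) replaces the missing messages by fixed weighted edges inside the batch, and reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ steps. However, this guarantee assumes exact message invariance. To remove the assumption, we introduce *soft message invariance* and prove that it holds for all smooth graph convolutional networks with bounded data, weights and propagation matrix. We then propose **seq**uential **top**ological compensation (SeqTOP). On $b$ independently sampled nodes, its gradient error is $O(1/b)$. This order is optimal and is the square of the Monte Carlo order. After one pre-processing phase, SeqTOP reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ steps, using $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ sampled nodes in total, whatever the size of the graph. For entire activations such as GELU with the squared loss, this count depends on the input dimension and hidden widths only through the square root of the number of parameters.

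## 1 Introduction

In a graph convolutional network (GCN), the embedding of a node depends on a neighborhood that can grow exponentially with depth. Subgraph sampling avoids this growth by passing messages only inside a mini-batch, but the discarded messages bias the gradient.

Shi et al. (2025) observed that the bias vanishes under *message invariance*: the out-of-batch embeddings are a fixed function of the in-batch embeddings, for all weights. Their main theorem (Theorem 5.1) derives the rate $O(\varepsilon^{-4})$ from this hypothesis. Nonetheless, a fixed linear compensation with the usual mini-batch loss cannot be unbiased on every graph (see Theorem 6.1). This leaves two questions. Does a fixed compensation converge without the hypothesis? Can it converge faster than stochastic gradient descent (SGD)?

In this paper, we answer both questions positively. We first define *soft message invariance*, which asks that all messages be approximately linear in fixed basic embeddings, with bounded coefficients. Such embeddings always exist in our setting, and can be computed in time nearly linear in the size of the graph (Theorem 4.2).

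Based on this property, we propose SeqTOP. Like TOP, it runs the unchanged GCN on the batch with an adjacency matrix that does not depend on the weights. Unlike TOP, it fits this matrix by online regression, and it can also reweight the loss. The regression errors then telescope, leaving a gradient error of order $1/b$ (Theorem 5.1). The table shows the resulting rates for a fixed architecture (Theorem 5.2).

| Method | Assumes message invariance | Steps | Samples in training |
|---|---|---|---|
| LMC (Shi et al., 2023) | no | $\varepsilon^{-6}$ | $\varepsilon^{-6}$ batches |
| VR-GCN (Chen et al., 2018) | no | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ batches |
| TOP (Shi et al., 2025) | yes | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ batches |
| Multilevel Monte Carlo (Şen et al., 2026) | no | – | $\varepsilon^{-4}$ paths |
| SeqTOP, uniform loss weights | no | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ nodes |
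| SeqTOP, compensated loss weights | no | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ nodes |
| **SeqTOP, multiscale** | **no** | $\varepsilon^{-2}$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ nodes |

## 2 Related Work

In this section, we review earlier guarantees and the sources of our techniques.

**Convergence of graph sampling.** Historical embeddings give $O(\varepsilon^{-4})$ steps for node-wise sampling, with or without momentum (Chen et al., 2018; Noel et al., 2025). Cong et al. (2021) obtain an $O(1/N)$ rate in $N$ steps by a double variance reduction that recomputes snapshots during training. Wang et al. (2026) study the bias of uniformly sampled induced subgraphs. Sketch-GNN (Ding et al., 2022) compresses message passing using polynomial activations and sketches.

**Compositional optimization.** Şen et al. (2026) treat nested conditional expectations of any depth with $O(\varepsilon^{-4})$ sample paths. Variance reduction gives $O(\varepsilon^{-3})$ samples, or $O(n+\sqrt n\,\varepsilon^{-2})$ for $n$ components, for averages and for compositions with independent levels (Fang et al., 2018; Zhang & Xiao, 2021). The exponent 3 is optimal for black-box stochastic gradients (Arjevani et al., 2023). Our rate does not contradict this bound, because pre-processing exploits the structure of the network.

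**Regression and control variates.** Regression has been used to learn inner conditional expectations (Ruszczyński & Yang, 2024; Chen et al., 2025), to integrate faster than Monte Carlo (Oates et al., 2017), and to reduce the variance of SGD (Nobile et al., 2025). We use the least-mean-squares rule of Widrow and Hoff, with the energy inequality of Hassibi et al. (1996). Our contribution is to show that its errors cancel through all nonlinear layers and two derivatives in the weights.

**Kernels for neural networks.** Zhang et al. (2016) embed networks with power-series activations in a kernel space. Our random products adapt Kar & Karnick (2012) and Daniely et al. (2017) to graphs, and their sampling analysis follows Bach (2017). Theorem 6.2 uses the spectral approach to widths of Wu & Long (2022).

## 3 Preliminaries

Section 3.1 fixes notation, and Section 3.2 states the model and the assumptions.

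### 3.1 Notations

Let $\mathcal V=\{1,\dots,n\}$ be the nodes and $\mathcal E$ the edges, including self-loops. Let $A$ be a propagation matrix supported on $\mathcal E$, and let $\pi$ be a positive sampling distribution on $\mathcal V$. We write $|\cdot|$ for Euclidean and Frobenius norms. For node functions $u,u':\mathcal V\to\mathbb R^d$, put

$$(Au)(v)=\sum_{v'}A_{vv'}u(v'),\qquad \langle u,u'\rangle_\pi=\sum_v\pi_vu(v)^\top u'(v),\qquad \|u\|_\infty=\max_v|u(v)|.$$

The norm of this inner product is $\|\cdot\|_\pi$. The adjoint of $A$ has entries $A^*_{vv'}=\pi_{v'}A_{v'v}/\pi_v$.

### 3.2 Graph Convolutional Networks

Node $v$ has a feature $x_v$, a label $y_v$ and a loss coefficient $\rho_v\in[0,1]$. The weights $W=(W^0,\dots,W^{L-1})\in\mathbb R^p$, with $W^l\in\mathbb R^{d_{l+1}\times d_l}$, define

$$h^0=x,\qquad h^{l+1}=\sigma(W^lAh^l),\qquad \mathcal L(W)=\sum_v\pi_v\rho_v\,\ell(h^L(v),y_v).$$

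**Assumption 3.1.** We assume the following throughout.

1. The absolute row sums of $A$ and $A^*$ are at most $a$.
2. The data satisfy $|x_v|,|y_v|\le1$, and $W$ ranges over $\mathcal D=\{|W|\le\kappa\}$.
3. The functions $\sigma$ and $\ell$ are $C^\infty$, and their derivatives of order at most four grow at most polynomially.

Condition 3 allows tanh, softplus, SiLU, GELU and cross-entropy. For the symmetric GCN normalization and uniform $\pi$, we can take $a^2$ to be the largest ratio of adjacent degrees. For mean aggregation on *any* graph, let $\mu$ be uniform and take $\pi=\sum_{k\ge0}2^{-k-1}\mu A^k$ and $\rho_v=\mu_v/(2\pi_v)$. Then $\pi A\le2\pi$, so $a=2$, and $\mathcal L$ is half the average loss.

We consider two regimes, which differ in what a constant may depend on.

- **Smooth regime.** Nothing more is assumed. Constants may depend on $L,a,\kappa,\sigma,\ell$, all widths, and the exponent $\delta$ of Theorem 4.2.
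- **Entire regime.** The activation is entire with $\sigma(0)=0$, and $\ell(h,y)=\frac12|h-y|^2$. Constants may depend only on $L,a,\kappa,\sigma$ and the output dimension $d_L$.

The symbols $C$ and $O(\cdot)$ follow this convention. They never depend on $n$, $b$ or $\varepsilon$.

**Messages.** Put $F_l(W,z)=W^l\sigma(z)$ for $1\le l<L$, and $F_L(W,z)=\rho_v\ell(\sigma(z),y_v)$ at node $v$. The forward and backward messages are

$$\begin{aligned}s^0&=W^0x, & s^{l+1}&=F_{l+1}(W,As^l),\\ g^L&=1, & g^l&=A^*\big[D_zF_{l+1}(W,As^l)^\top g^{l+1}\big].\end{aligned}\tag{1}$$

Thus $\mathcal L=\langle1,s^L\rangle_\pi$. For derivatives $\partial_1,\partial_2$ along two unit vectors of $\mathbb R^p$, we write $Ju=(u,\partial_1u,\partial_2u,\partial_1\partial_2u)$.

**Stationarity.** On $\mathcal D$, the loss is bounded by a constant, and its gradient is $\gamma$-Lipschitz for a constant $\gamma\ge1$ (see Appendix B). With $\Pi$ the projection onto $\mathcal D$, we use the standard measure

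$$\mathcal G(W)=\gamma\big(W-\Pi(W-\nabla\mathcal L(W)/\gamma)\big).$$

It equals $\nabla\mathcal L(W)$ whenever the gradient step stays in $\mathcal D$. The ball takes the place of the global bounds on gradients and smoothness assumed by Shi et al. (2025).

## 4 Soft Message Invariance

We define soft message invariance in Section 4.1 and establish it in Section 4.2.

### 4.1 Soft Message Invariance

A *basic embedding* is a map $\phi:\mathcal V\to\mathbb R^m$ with $\|\phi\|_\infty\le1$ that does not depend on $W$. Suppose that a message equals $U\phi$ and that the batch values of $\phi$ span $\mathbb R^m$. Then the batch determines the message linearly, which is the linear invariance used by TOP. We replace the rank condition by a norm bound and allow a small residual.

**Definition 4.1** (Soft message invariance). Let

$$\|u\|_{\phi,b}^2=\min_U\big\{|U|^2+b\|u-U\phi\|_\pi^2\big\}.$$

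We call $\phi$ *$(\Gamma,b)$-invariant* if $\|Js^l\|_{\phi,b}\le\Gamma$ and $\|Jg^l\|_{\phi,b}\le\Gamma$ for all $0\le l\le L$, all $W\in\mathcal D$ and all pairs of unit directions.

The property for $b$ implies it for every smaller batch size.

### 4.2 Existence of Invariant Basic Embeddings

**Theorem 4.2.** *There is a constant $\Gamma$ such that the following hold for every $b\ge1$.*

1. *In the smooth regime, for any fixed $\delta>0$, a $(\Gamma,b)$-invariant embedding with $m=O(b^\delta)$ can be computed in time $O(|\mathcal E|b^\delta)$.*
2. *In the entire regime, let $\beta\in(0,1)$ and $m=\lceil8(b+1)\log(n/\beta)\rceil$. In expected time $O(m(|\mathcal E|+nd_0))$, one can compute an embedding that is $(\Gamma,b)$-invariant with probability at least $1-\beta$.*

The first construction evaluates the network at several fixed weights. The second uses random products of propagated features, and does not need to know $\sigma$, $\kappa$ or the hidden widths. Appendix A gives both.

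## 5 Sequential Topological Compensation

We formulate SeqTOP in Section 5.1, bound its gradient error in Section 5.2, and state its convergence rates in Section 5.3.

### 5.1 Formulation of SeqTOP

**Formulation.** Draw $\mathcal B=(v_1,\dots,v_b)$ independently from $\pi$, and write $\phi_k=\phi(v_k)$. Given the in-batch messages $u_1,\dots,u_b$ of one layer, set

$$U_1=0,\qquad U_{k+1}=U_k+(u_k-U_k\phi_k)\phi_k^\top,\qquad f_k=U_k\phi.\tag{2}$$

The function $f_k$ predicts the message at every node from the first $k-1$ batch nodes. Node $v_k$ receives the aggregate $(Af_k)(v_k)=U_k(A\phi)(v_k)$.

This rule is linear in the $u_k$. Let $\Phi$ and $\Psi$ have rows $\phi_k^\top$ and $(A\phi)(v_k)^\top$, and let $\operatorname{tril}$ denote the strictly lower triangular part. Define

$$Q=\big(I+\operatorname{tril}(\Phi\Phi^\top)\big)^{-1},\qquad \widehat A_{\mathcal B}=\operatorname{tril}(\Psi\Phi^\top)\,Q.$$

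Unrolling (2) shows that the residuals $u_k-U_k\phi_k$ are the rows of $Qu$, and the aggregates are the rows of $\widehat A_{\mathcal B}u$. Hence SeqTOP has the form of TOP, with compensation $\widehat A_{\mathcal B}-A_{\mathcal B,\mathcal B}$:

$$(\hat h_k)_{k\le b}=\operatorname{GCN}(X_{\mathcal B},\widehat A_{\mathcal B}),\qquad \widehat{\mathcal L}=\sum_k\omega_k\rho_{v_k}\ell(\hat h_k,y_{v_k}),\qquad \mathbf d(W)=\nabla\widehat{\mathcal L}(W).\tag{3}$$

**Selection of loss weights.** The *uniform* weights are $\omega_k=1/b$, as in TOP. The *compensated* weights are $\omega=Q^\top c$, where

$$c_k=\frac{1+(b-k)\phi_k^\top\bar\phi}{b},\qquad \bar\phi=\sum_v\pi_v\phi(v).$$

For scalar inputs to (2), the compensated weights satisfy

$$\sum_k\omega_ku_k=\frac1b\sum_k\big[u_k-f_k(v_k)+\langle1,f_k\rangle_\pi\big].\tag{4}$$

Neither $\widehat A_{\mathcal B}$ nor $\omega$ depends on $W$. Once $\phi$, $A\phi$ and $\bar\phi$ are stored, training reads no edge and no out-of-batch node.

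### 5.2 Gradient Error of SeqTOP

From now on, fix an embedding from Theorem 4.2 that is $(\Gamma,b)$-invariant for the largest batch size in use. Expectations are conditional on this embedding.

**Theorem 5.1.** *Let $\mathbf e(W)=\mathbf d(W)-\nabla\mathcal L(W)$ and $W,W'\in\mathcal D$. Both choices of weights satisfy $|\mathbb E\,\mathbf e(W)|\le C/b$. Uniform weights give $\mathbb E|\mathbf e(W)|^2\le Cp/b$. Compensated weights, with the same batch at $W$ and $W'$, give*

$$\mathbb E|\mathbf e(W)|^2\le\frac{Cp}{b^2},\qquad \mathbb E|\mathbf e(W)-\mathbf e(W')|^2\le\frac{Cp}{b^2}|W-W'|^2.$$

The proof in Appendix B has two parts. The squared message errors, *summed* over the batch, are bounded by a constant, which controls the nonlinear terms. The linear terms telescope by (2), because the backward messages are also nearly linear in $\phi$.

### 5.3 Convergence of SeqTOP

The basic update is projected SGD, $W_{t+1}=\Pi(W_t-\eta\,\mathbf d(W_t))$, with a fresh batch at every step.

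The *multiscale* update uses a dyadic form of nested variance reduction (Fang et al., 2018; Zhou et al., 2018; Arora et al., 2023). For a sufficiently large constant $C_1$, put

$$\alpha=\varepsilon/5,\qquad H=\lceil\log_2(1/\alpha)\rceil,\qquad b_j=\lceil C_1\sqrt p\,(H+1)2^j\rceil\quad(0\le j\le H).$$

At step $t=0,\dots,N-1$, do the following.

1. Let $j\le H$ be the largest integer with $2^j\mid t$. Draw a fresh batch of size $b_j$, with compensated weights.
2. If $j=H$, set $q_t=\mathbf d(W_t)$. Otherwise set $q_t=q_{t-2^j}+\mathbf d(W_t)-\mathbf d(W_{t-2^j})$.
3. Set $P_t=\gamma(W_t-\Pi(W_t-q_t/\gamma))$ and $W_{t+1}=W_t-\min\{1,\alpha/|P_t|\}P_t/\gamma$.

**Theorem 5.2** (Main theorem). *Let $\varepsilon\in(0,1/2]$, let $W_0\in\mathcal D$, and let $R$ be uniform on $\{0,\dots,N-1\}$. Under Assumption 3.1, SeqTOP achieves $\mathbb E|\mathcal G(W_R)|\le\varepsilon$ in each of the following ways.*

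1. *Projected SGD with uniform weights, $b\ge C/\varepsilon$, a suitable $\eta$, and $N=O(\varepsilon^{-2}+p\,\varepsilon^{-4}/b)$.*
2. *Projected SGD with compensated weights, $b\ge C/\varepsilon$, a suitable $\eta$, and $N=O(\varepsilon^{-2}+p\,\varepsilon^{-4}/b^2)$.*
3. *The multiscale update with $N=O(\varepsilon^{-2})$. The number of nodes sampled over the whole run is*
$$O\big(\sqrt p\,\varepsilon^{-2}\log^2(1/\varepsilon)\big).$$

Appendix C contains the proof. Part 3 matches the step bound of full-batch gradient descent with $O(\sqrt p\log^2(1/\varepsilon))$ nodes per step on average.

**Complexity analysis.** Using (2), a forward and backward pass costs $O(mp)$ operations per sampled node. Given a sampler for $\pi$, the total time of Part 3, *including pre-processing*, is therefore

- $O(|\mathcal E|\varepsilon^{-\delta}+\varepsilon^{-2-\delta})$ for any fixed $\delta>0$ in the smooth regime;
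- $\widetilde O((|\mathcal E|+nd_0)\sqrt p\,\varepsilon^{-1}+p^2\varepsilon^{-3})$ in the entire regime, where $\widetilde O$ hides logarithms.

## 6 Lower Bounds

We first show that the order $1/b$ cannot be improved. We then show that dimension-free invariance requires an entire activation. Both results use the symmetric GCN normalization, uniform $\pi$ and $\rho=1$, and are proved in Appendix D.

**Theorem 6.1.** *Fix an architecture with $\sigma(0)=0\ne\sigma'(0)$ and the squared loss. There is $c>0$ such that, for every $b$, some instance on a perfect matching has the following property. Every scheme (3) in which $\widehat A_{\mathcal B}$ and $\omega$ are functions of the instance and the batch satisfies*

$$\sup_{W\in\mathcal D}\mathbb E|\mathbf e(W)|\ge c/b.$$

*With uniform weights, it also satisfies $\sup_{W\in\mathcal D}|\mathbb E\,\mathbf e(W)|\ge c/b$.*

**Theorem 6.2.** *Let $\sigma$ be continuous and $K<\infty$. Suppose that for every $b$, every input dimension, and every disjoint union of 4-cycles with features in the unit ball, there are matrices $\widehat A_{\mathcal B}$ such that*

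$$\mathbb E\big|\widehat A_{\mathcal B}h_{\mathcal B}-(Ah)_{\mathcal B}\big|^2\le K\quad\text{for all }h=\sigma(w^\top Ax),\ |w|\le\kappa.\tag{5}$$

*Then the restriction of $\sigma$ to $(-\kappa/3,\kappa/3)$ extends holomorphically to the disc of radius $\kappa/3$.*

For SeqTOP, Lemma B.1 bounds the left side of (5) by $4\|h\|_{\phi,b}^2$. In a two-layer network of hidden width one, $s^1$ is a multiple of $h$. So a constant $\Gamma$ independent of the input dimension can exist for every $\kappa$ only if $\sigma$ is entire.

## 7 Conclusion

In this paper, we replace the hypothesis of message invariance by a property that we prove for smooth GCNs. A sequential compensation turns this property into an optimal gradient error of order $1/b$, and into training with $\widetilde O(\varepsilon^{-2})$ sampled nodes. Appendix E discusses the limits of these results.

## A Proof of Theorem 4.2: Basic Embeddings

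### A.1 Smooth Regime

We use a standard kernel interpolation argument (Wendland, 2005). Let $S_v(W)$ stack all $s^l(v)$ and $g^l(v)$. Multiply it by a fixed smooth, compactly supported function equal to one near $[-\kappa,\kappa]^p$. By induction in (1), each derivative of $S_v$ is bounded by a constant, uniformly in $v$.

Fix integers $q\ge3$ and $r>q+p/2$ with $3p/(2q-4)\le\delta$. Then $\|S_v\|_{H^r}\le C_0$ for a constant $C_0$. The Sobolev space $H^r(\mathbb R^p)$ has a reproducing (Matérn) kernel $\mathsf k$, and its norm bounds all derivatives of order at most $q$ pointwise.

Take the regular grid $(Z_i)$ on $[-\kappa,\kappa]^p$ with $M=q+\lceil b^{1/(2q-4)}\rceil$ points per axis. Let $\mathsf G=(\mathsf k(Z_i,Z_j))_{ij}$, and let $P$ be the orthogonal projection onto the span of the functions $\mathsf k(\cdot,Z_i)$. For each scalar component $S$ of $S_v$, the vector $\mathsf G^{-1/2}(S(Z_i))_i$ gives the coordinates of $PS$ in a fixed orthonormal basis. Define $\phi(v)$ by concatenating these vectors and dividing by $C_0$.

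Then $|\phi(v)|\le1$. Since pointwise derivatives are bounded functionals, Bessel's inequality gives $J(PS_v)(W)=U\phi(v)$, where $U$ does not depend on $v$ and $|U|\le C$.

The residual $u=S_v-PS_v$ vanishes on the grid and has bounded derivatives of order $q$. Choose a block of $q^p$ adjacent grid points whose convex hull contains $W$. The Taylor polynomial of $u$ at $W$ of degree $q-1$ is $O(M^{-q})$ on this block. Rescale the block to $\{0,\dots,q-1\}^p$, on which such polynomials are determined by their values. Equivalence of norms gives

$$|Ju(W)|\le CM^{2-q}\le Cb^{-1/2}.$$

This proves invariance. We have $m=O(M^p)$, and the time is $O(|\mathcal E|M^{3p})=O(|\mathcal E|b^\delta)$. ∎

### A.2 Entire Regime

**Random products.** Put $w_v=(x_v,y_v,\rho_v)/\sqrt3$. For a standard Gaussian vector $\zeta$, define

$$\xi_0(v)=\exp\big((|w_v|^2-1)/2\big)\sin(\zeta^\top w_v),\qquad \xi_{t+1}=\prod_{i=1}^{\nu}T_i\xi_t^{(i)}.$$

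Here $\Pr(\nu=j)=2^{-j-1}$ for $j\ge0$, each $T_i$ is uniform on $\{I,A/a,A^*/a\}$, and the $\xi_t^{(i)}$ are copies of $\xi_t$. All these variables are independent. By induction, $\|\xi_t\|_\infty\le1$. Since $\mathbb E\nu=1$, one sample of $\xi=\xi_{3L+1}$ takes expected time $O(|\mathcal E|+nd_0)$.

For $u:\mathcal V\to\mathbb C^d$, let

$$\|u\|_{(t)}=\inf\big\{(\mathbb E|c|^2)^{1/2}:\ u(v)=\mathbb E[c\,\xi_t(v)]\text{ for all }v\big\},$$

where $c$ ranges over random vectors. This is a norm on the finite-dimensional subspace where it is finite. For any matrix $M$ and any $T_1,\dots,T_j\in\{I,A/a,A^*/a\}$, we have

$$\|Mu\|_{(t)}\le\|M\|_{\rm op}\|u\|_{(t)},\qquad \|Mw\|_{(0)}\le\sqrt{\mathrm e}\,|M|,\tag{6}$$

$$\|T_1u_1\otimes\cdots\otimes T_ju_j\|_{(t+1)}\le\sqrt{2\cdot6^j}\,\prod_i\|u_i\|_{(t)}.\tag{7}$$

The first bound is immediate. The second follows from Gaussian integration by parts, which gives $w_v=\sqrt{\mathrm e}\,\mathbb E[\zeta\xi_0(v)]$.

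For (7), the event that $\nu=j$ and the prescribed operators are drawn has probability $(2\cdot6^j)^{-1}$. Take $c=2\cdot6^j\bigotimes_ic_i$ on this event and $c=0$ elsewhere, where $c_i$ represents $u_i$ through the $i$-th independent copy.

**Representation of the messages.** Say that $u$ has *level $t$* if $\|u\|_{(t)}\le C$ for all complex $W$ with $|W|\le\kappa+2$. The entrywise product $\odot$ is the image of the tensor product under a map of norm one. So if $u$ and $u'$ have level $t$, then $1$, $u$, $A^*u$, $u\otimes u'$ and $u\odot u'$ have level $t+1$. The same holds for $\tau(Au)$, for any fixed entire function $\tau(z)=\sum_{j\ge1}\tau_jz^j$, because

$$\|\tau(Au)\|_{(t+1)}\le\sqrt2\sum_{j\ge1}|\tau_j|\big(\sqrt6\,a\|u\|_{(t)}\big)^j.$$

By (6), $s^0$, $y$ and $\rho$ have level 0. Hence $s^l$ has level $l$ for $l<L$. The functions $h^L-y$ and $\sigma'(As^l)-\sigma'(0)$, for $l<L$, have level $L$. It follows that $\rho(h^L-y)$ has level $L+1$ and $s^L$ has level $L+2$. The backward messages are

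$$g^{L-1}=A^*\big[\sigma'(As^{L-1})\odot\rho(h^L-y)\big],\qquad g^l=A^*\big[\sigma'(As^l)\odot(W^{l+1})^\top g^{l+1}\big].$$

After splitting off the scalar $\sigma'(0)$, each backward step adds two levels. Thus all messages have level $3L+1$.

The messages are entire functions of $W$. Apply Cauchy's formula to $W+t_1\Delta_1+t_2\Delta_2$ on $|t_1|=|t_2|=1$, where $\Delta_1,\Delta_2$ are the two directions. This gives $\|Js^l\|_{(3L+1)},\|Jg^l\|_{(3L+1)}\le C$ on $\mathcal D$.

**Sampling.** Let $\phi=m^{-1/2}(\xi^{(1)},\dots,\xi^{(m)})$ consist of independent copies of $\xi$. On $L^2(\pi)$, put $K_i=\xi^{(i)}\langle\xi^{(i)},\cdot\rangle_\pi$, $K=\mathbb EK_i$ and $\widehat K=\frac1m\sum_iK_i$.

We use the following case of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $n\times n$ matrices have norm at most $\Lambda$ and their expectations sum to $I$, then their sum dominates $I/2$ except with probability $n\exp(-1/(8\Lambda))$. Apply it to

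$$\tfrac1m(I+bK)^{-1/2}(I+bK_i)(I+bK)^{-1/2},\qquad \Lambda=(1+b)/m.$$

With probability at least $1-\beta$, we obtain $I+b\widehat K\succeq\frac12(I+bK)$. On this event, the ridge regression formula gives, for every real $u$,

$$\begin{aligned}\|u\|_{\phi,b}^2&=b\langle u,(I+b\widehat K)^{-1}u\rangle_\pi\le2b\langle u,(I+bK)^{-1}u\rangle_\pi\\&=2\min_c\big\{\mathbb E|c|^2+b\|u-\mathbb E[c\,\xi]\|_\pi^2\big\}\le2\|u\|_{(3L+1)}^2.\qquad∎\end{aligned}$$

## B Proof of Theorem 5.1: Gradient Error

Fix $W\in\mathcal D$ and two unit directions. By Assumption 3.1 and Cauchy–Schwarz, $A$ and $A^*$ have norm at most $a$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_\pi$. The joint derivatives of $F_l$ satisfy

$$\|D^jF_l(W,z)\|_{\rm op}\le C(1+|z|)^C,\qquad0\le j\le4.\tag{8}$$

In the entire regime this bound is free of the widths, since $\sigma(0)=0$ and $|u\odot u'|\le|u||u'|$. Induction in (1) gives $\|Js^l\|_\infty,\|Jg^l\|_\infty\le C$. In particular, $\mathcal L$ and its Hessian are bounded on $\mathcal D$.

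We extend the batch computation to all nodes. Put $\hat s_k^0=s^0$. Let $U_k^l$ and $f_k^l$ be given by (2) with inputs $\hat s_k^l(v_k)$, and put

$$\hat s_k^{l+1}=F_{l+1}(W,Af_k^l).$$

Then $\hat s_k^l(v_k)$ is the message that SeqTOP computes at the $k$-th batch node. The functions $\hat s_k^l$ and $f_k^l$ are *predictable*, meaning that they depend only on $v_1,\dots,v_{k-1}$.

### B.1 Total Squared Error

**Lemma B.1** (cf. Hassibi et al., 1996). *For any inputs to (2), any matrix $U$ and any $k\le b$,*

$$|U_{k+1}-U|^2+\sum_{j\le k}|(U_j-U)\phi_j|^2\le|U|^2+\sum_{j\le k}|u_j-U\phi_j|^2.$$

*Proof.* Put $z=(U_j-U)\phi_j$ and $z'=u_j-U\phi_j$. Then $U_{j+1}-U=U_j-U+(z'-z)\phi_j^\top$. Since $|\phi_j|\le1$,

$$|U_{j+1}-U|^2-|U_j-U|^2\le2z^\top(z'-z)+|z'-z|^2=|z'|^2-|z|^2.$$

Summing over $j$ proves the lemma. ∎

For a predictable sequence $(e_k)_{k\le b}$ of node functions, define

$$X=\sum_k|e_k(v_k)|^2,\qquad Y=\sum_k\|e_k\|_\pi^2,\qquad Z=\max_k\|e_k\|_\infty^2.$$

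The next lemma is a form of the classical Burkholder–Rosenthal inequalities.

**Lemma B.2.** *For every integer $q\ge1$,*

$$\|Y\|_{L^q}\le q\|X\|_{L^q},\qquad \|X\|_{L^q}\le\|Z\|_{L^q}+q2^{q-1}\|Y\|_{L^q}.$$

*Proof.* Let $X_k$ and $Y_k$ be the partial sums. The conditional mean of $|e_k(v_k)|^2$ is $\|e_k\|_\pi^2$, and $Y_k$ is predictable. Hence

$$\mathbb EY^q\le q\,\mathbb E\sum_kY_k^{q-1}\|e_k\|_\pi^2=q\,\mathbb E\sum_kY_k^{q-1}|e_k(v_k)|^2\le q\,\mathbb E[Y^{q-1}X].$$

Hölder's inequality gives the first bound.

Next, $X_k$ is at most the predictable variable $X_{k-1}+\|e_k\|_\infty^2$. The same argument gives

$$\mathbb EX^q\le q\,\mathbb E[(X+Z)^{q-1}Y]\le q\big(\|X\|_{L^q}+\|Z\|_{L^q}\big)^{q-1}\|Y\|_{L^q}.$$

The second bound follows if $\|X\|_{L^q}>\|Z\|_{L^q}$, and is trivial otherwise. ∎

Call a predictable sequence *small* if every moment of $Y+Z$ is bounded by a constant, which may depend on the order of the moment. By Lemma B.2, we may use $X+Z$ instead. Smallness is preserved by sums and by applying $A$. It also passes from $(e_k)$ to any predictable $(e_k')$ with $|e_k'|\le C(1+|e_k|)^C|e_k|$ at every node.

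Put $z=As^l$ and $e=A(f_k^l-s^l)$. Taylor's formula gives

$$\begin{aligned}\hat s_k^{l+1}-s^{l+1}&=D_zF_{l+1}(W,z)\,e+r_k^{l+1},\\ r_k^{l+1}&=\int_0^1(1-\tau)D_z^2F_{l+1}(W,z+\tau e)[e,e]\,d\tau.\end{aligned}\tag{9}$$

Differentiate at most twice in $W$. Every term of $Jr_k^{l+1}$ contains a derivative of $F_{l+1}$ of order at most four and at least two factors from $Je$. By (8), at every node,

$$|Jr_k^{l+1}|\le C(1+|Je|)^C|Je|^2,\qquad |J(\hat s_k^{l+1}-s^{l+1})|\le C(1+|Je|)^C|Je|.\tag{10}$$

**Lemma B.3.** *For $0\le l\le L$, the sequences $J(\hat s_k^l-s^l)$ and $J(f_k^l-s^l)$ are small, and $\mathbb E|JU_{b+1}^l|^2\le C$.*

*Proof.* The first sequence vanishes for $l=0$. Suppose that it is small at layer $l$.

By Definition 4.1, $Js^l=U\phi+r$ with $|U|^2+b\|r\|_\pi^2\le\Gamma^2$. Also $\|r\|_\infty\le C+\Gamma$. So the constant sequence $r$ is small, and hence $J\hat s_k^l-U\phi$ is small.

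Recursion (2) is linear, with coefficients independent of $W$. Thus $JU_k^l$ obeys (2) with inputs $J\hat s_k^l(v_k)$. Apply Lemma B.1 to this recursion. Its right side has bounded moments, and therefore so do

$$\max_{k\le b+1}|JU_k^l-U|^2\qquad\text{and}\qquad\sum_k|(JU_k^l-U)\phi_k|^2.$$

This bounds $\mathbb E|JU_{b+1}^l|^2$ and shows that $(JU_k^l-U)\phi$ is small. Subtracting $r$, we find that $J(f_k^l-s^l)$ is small. If $l<L$, then (10) shows that $J(\hat s_k^{l+1}-s^{l+1})$ is small. ∎

### B.2 Cancellation of the Linear Terms

**Lemma B.4.** *Let $g$ be one of the four blocks of $Jg^l$. Let $\partial\in\{1,\partial_1,\partial_2,\partial_1\partial_2\}$ and $e_k=\partial(\hat s_k^l-f_k^l)$. Then*

$$\mathbb E\Big(\sum_k\langle g,e_k\rangle_\pi\Big)^2\le C.$$

*Proof.* Write $g=G\phi+r$ with $|G|^2+b\|r\|_\pi^2\le\Gamma^2$. Summing (2) gives $\sum_ke_k(v_k)\phi_k^\top=\partial U_{b+1}^l$. Therefore

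$$\begin{aligned}\sum_k\langle g,e_k\rangle_\pi={}&\operatorname{tr}(G^\top\partial U_{b+1}^l)+\sum_k\big[\langle G\phi,e_k\rangle_\pi-(G\phi_k)^\top e_k(v_k)\big]\\&+\sum_k\langle r,e_k\rangle_\pi.\end{aligned}$$

By Lemma B.3, the first term has a bounded second moment and $(e_k)$ is small. The second term is a sum of martingale differences, with second moment at most $\Gamma^2\mathbb EY$. The square of the third term is at most $b\|r\|_\pi^2Y\le\Gamma^2Y$. ∎

### B.3 Completion of the Proof

Pair (9) with $g^{l+1}$ and use (1):

$$\langle g^{l+1},\hat s_k^{l+1}-s^{l+1}\rangle_\pi=\langle g^l,\hat s_k^l-s^l\rangle_\pi-\langle g^l,\hat s_k^l-f_k^l\rangle_\pi+\langle g^{l+1},r_k^{l+1}\rangle_\pi.$$

Summing over $l$ and $k$ gives the following identity in $W$:

$$S:=\sum_k\big(\langle1,\hat s_k^L\rangle_\pi-\mathcal L\big)=\sum_{l<L}\sum_k\big[\langle g^{l+1},r_k^{l+1}\rangle_\pi-\langle g^l,\hat s_k^l-f_k^l\rangle_\pi\big].$$

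Apply $\partial\in\{\partial_1,\partial_1\partial_2\}$ and the product rule. By (10), the remainder terms of layer $l$ sum in absolute value to at most $C(1+Z)^CY$, where $Y$ and $Z$ belong to the small sequence $AJ(f_k^l-s^l)$. Lemma B.4 bounds the other terms. Hence $\mathbb E(\partial S)^2\le C$.

By (3) and (4),

$$\widehat{\mathcal L}-\mathcal L=\frac Sb+\frac1b\sum_k\big[o_k(v_k)-\langle1,o_k\rangle_\pi\big],\tag{11}$$

where $o_k=\hat s_k^L$ for uniform weights and $o_k=\hat s_k^L-f_k^L$ for compensated weights. After we apply $\partial$, the sum in (11) still consists of martingale differences. It has mean zero and second moment at most $\mathbb E\sum_k\|\partial o_k\|_\pi^2$. By Lemma B.3, this is at most $Cb$ for uniform weights and $C$ for compensated weights.

Thus $|\mathbb E\,\partial_1(\widehat{\mathcal L}-\mathcal L)|\le C/b$ in every unit direction, which proves the bias bound. Moreover, $\mathbb E|\partial(\widehat{\mathcal L}-\mathcal L)|^2$ is at most $C/b$ and $C/b^2$ in the two cases. Summing over an orthonormal basis of first directions gives the bounds on $\mathbb E|\mathbf e(W)|^2$.

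For compensated weights, the same summation gives $\mathbb E|\partial_2\mathbf e(W)|^2\le Cp/b^2$. Integrating along the segment from $W'$ to $W$ and using Minkowski's inequality proves the last claim. ∎

## C Proof of Theorem 5.2: Convergence

### C.1 Projected SGD

We follow the Moreau envelope argument of Davis & Drusvyatskiy (2019), keeping track of the bias. Let $B_1$ and $B_2$ be the bounds on $|\mathbb E\,\mathbf e|$ and $\mathbb E|\mathbf e|^2$ from Theorem 5.1. Define

$$M(W)=\min_{V\in\mathcal D}\{\mathcal L(V)+\gamma|V-W|^2\}.$$

Let $\widehat W$ be the minimizer and $D=|W-\widehat W|$. Optimality gives $\widehat W=\Pi(\widehat W-\eta\nabla\mathcal L(\widehat W)-2\gamma\eta(\widehat W-W))$ for every $\eta>0$. Since $\Pi$ is nonexpansive, every vector $q$ satisfies

$$|\Pi(W-\eta q)-\widehat W|\le\big|(1-2\gamma\eta)(W-\widehat W)-\eta(q-\nabla\mathcal L(\widehat W))\big|.\tag{12}$$

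Taking $\eta=1/\gamma$ and $q=\nabla\mathcal L(W)$ gives $|\mathcal G(W)|\le3\gamma D$.

Now take $\eta\le1/(2\gamma)$ and $q=\mathbf d(W)$, and let $W^+$ be the next iterate. The mean of the vector on the right of (12) has norm at most $(1-\gamma\eta)D+\eta B_1$. By convexity of the square,

$$\mathbb E|W^+-\widehat W|^2\le(1-\gamma\eta)D^2+\eta B_1^2/\gamma+\eta^2B_2.$$

Since $M(W^+)\le\mathcal L(\widehat W)+\gamma|W^+-\widehat W|^2$, we obtain

$$\mathbb EM(W^+)\le M(W)-\eta\gamma^2D^2+\eta B_1^2+\gamma\eta^2B_2.$$

The function $M$ is bounded on $\mathcal D$. Summing over the steps therefore gives

$$\mathbb E|\mathcal G(W_R)|^2\le9\Big(\frac{C}{\eta N}+B_1^2+\gamma\eta B_2\Big).$$

For $b\ge C/\varepsilon$ with a large enough constant, $B_1^2\le\varepsilon^2/27$. Choose $\eta=\min\{1/(2\gamma),\varepsilon^2/(27\gamma B_2)\}$. Then $N=O(\varepsilon^{-2}+B_2\varepsilon^{-4})$ suffices, which proves Parts 1 and 2. ∎

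### C.2 Multiscale Update

Each iterate is a convex combination of points of $\mathcal D$, and each step has length at most $\alpha/\gamma\le\alpha$.

Let $\mathbf r_t=q_t-\nabla\mathcal L(W_t)$. Passing from $t$ to $t-2^j$ clears the lowest nonzero binary digit of $t$. Hence $\mathbf r_t$ is the sum of one error $\mathbf e(W_s)$ with batch size $b_H$ and at most $H$ differences $\mathbf e(W_s)-\mathbf e(W_{s-2^j})$ with batch size $b_j$.

Each batch is independent of the points at which it is evaluated. Moreover, $|W_s-W_{s-2^j}|\le2^j\alpha$ and $2^{-H}\le\alpha$. By Theorem 5.1, each term has expected norm at most $\alpha/(H+1)$ when $C_1$ is large enough. Thus $\mathbb E|\mathbf r_t|\le\alpha$.

Let $\lambda=\min\{1,\alpha/|P_t|\}$. The projection inequality gives $q_t^\top P_t\ge|P_t|^2$. Also $\lambda|P_t|\le\alpha$ and $\lambda|P_t|^2\ge\alpha(|P_t|-\alpha)$. By smoothness,

$$\mathcal L(W_{t+1})-\mathcal L(W_t)\le-\frac{\lambda}{2\gamma}|P_t|^2+\frac\alpha\gamma|\mathbf r_t|\le-\frac{\alpha}{2\gamma}\big(|P_t|-\alpha-2|\mathbf r_t|\big).$$

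Since $|\mathcal G(W_t)|\le|P_t|+|\mathbf r_t|$, summation gives

$$\mathbb E|\mathcal G(W_R)|\le4\alpha+\frac{C}{\alpha N}.$$

This is at most $\varepsilon$ for some $N=O(\varepsilon^{-2})$, which we take to be at least $2^H$. Batch size $b_j$ is then used at most $2N/2^j$ times. The total number of sampled nodes is at most $\sum_{j\le H}2Nb_j/2^j=O(N\sqrt p\,(H+1)^2)$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 6.1

Consider one edge whose endpoints have features $x$ and $0$, where $|x|=1$. Both endpoints have the same output. Since $\sigma(0)=0\ne\sigma'(0)$, suitable small weights $W^*\in\mathcal D$ give an output $h^*$ with $0<|h^*|\le1$. Label both endpoints by $h^*$. Add $b-1$ disjoint edges with zero features and zero labels.

Then $\mathcal L(W^*)=0$ and $\mathcal L(0)=|h^*|^2/(2b)$. So $|\nabla\mathcal L|\ge|h^*|^2/(2\kappa b)$ somewhere in $\mathcal D$. With probability $(1-\frac1{2b})^b\ge\frac12$, the batch misses the node with feature $x$. All batch embeddings then vanish for every $W$, so $\mathbf d=0$. This proves the first claim.

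With uniform weights, $\mathbb E\widehat{\mathcal L}(0)=\mathcal L(0)$. For each $k$, with probability at least $1/(4b)$, the batch misses the node with feature $x$ while $v_k$ is its partner. Hence $\mathbb E\widehat{\mathcal L}(W^*)\ge|h^*|^2/(8b)$. The mean value theorem, applied to $\mathbb E\widehat{\mathcal L}-\mathcal L$, proves the second claim. ∎

### D.2 Proof of Theorem 6.2

For each ordered pair $(\chi,\chi')$ of points in $\{\pm1\}^d$, take a 4-cycle whose nodes alternate between the types $\chi$ and $\chi'$. Give a node of type $\chi$ with neighbors of type $\chi'$ the feature $(2\chi'-\chi)/(3\sqrt d)$. This feature has norm at most one, and at that node $Ax=\chi/(3\sqrt d)$.

Let $r=\kappa/3$ and $w=\kappa\theta/\sqrt d$, with $\theta$ uniform on $\{\pm1\}^d$. The embedding of a node of type $\chi$ has the Fourier expansion

$$\psi_\chi(\theta)=\sigma(r\chi^\top\theta/d)=\sum_{S\subseteq\{1,\dots,d\}}c_{|S|}\,\chi_S\theta_S,\qquad \theta_S=\prod_{i\in S}\theta_i.$$

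Its aggregate is $Ah=(\psi_\chi+2\psi_{\chi'})/3$.

As a function of $\theta$, each entry of $\widehat A_{\mathcal B}h_{\mathcal B}$ lies in the span $\mathcal H$ of the $b$ batch embeddings. The neighbor type $\chi'$ of each batch node is uniform and independent of $\mathcal H$. Average (5) over $\theta$. By orthogonality and Bessel's inequality, for every $j$,

$$\frac Kb\ge\frac49\,\mathbb E\operatorname{dist}^2(\psi_{\chi'},\mathcal H)=\frac49\sum_Sc_{|S|}^2\,\mathbb E\operatorname{dist}^2(\theta_S,\mathcal H)\ge\frac49c_j^2\left(\binom dj-b\right).$$

For $0<j<d$, choose $b=\lfloor\binom dj/2\rfloor\ge\binom dj/3$. This gives $\binom dj|c_j|\le\sqrt{27K/2}$. For $j\in\{0,d\}$, we have $|c_j|\le\max_{[-r,r]}|\sigma|$. The polynomials

$$B_d(t)=\sum_j\binom djc_jt^j$$

are therefore uniformly bounded on compact subsets of the unit disc.

For real $t\in(-1,1)$, we have $B_d(t)=\mathbb E\,\sigma(\frac rd\sum_i\theta_i)$, where the $\theta_i$ are now independent signs of mean $t$. By the law of large numbers, $B_d(t)\to\sigma(rt)$. Montel's theorem gives a holomorphic subsequential limit on the unit disc, and this limit extends $\sigma(r\,\cdot)$. ∎

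## E Limitations

Our theorems concern the sequential fit (2), not the least-squares fit in the implementation of Shi et al. (2025). They require bounded weights and smooth activations, so they do not cover ReLU. Pre-processing reads the whole graph, as it does for TOP. We report no experiments.

The constants can grow very quickly with $L$, $a$ and $\kappa$, and we do not claim polynomial dependence on depth. In the smooth regime they also grow at least exponentially with $p$, and at such a cost one could interpolate the loss directly. Polynomial dependence on $p$ is proved only in the entire regime.

Finally, Theorem 6.1 shows that the gradient error has the optimal order in $b$. It is not a lower bound on the running time of arbitrary optimizers.
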